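# False Discovery Rate of Bayesian Multiple Change-Point Detection with Reduced Communication and Dependent Change Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The S-MAP and IS-MAP procedures of Nitzan, Halme and Koivunen detect a change point in each of $K$ data streams, while sampling only the proportion $q$ of streams with the highest posterior probabilities. They control the false discovery rate (FDR) at level $\alpha$ when the change points are independent. We ask what remains of this guarantee when each change point has the assumed prior but their dependence is arbitrary. For $q=1$ nothing is lost. For $q<1$ we prove that the FDR is at most $\alpha\log(1/\alpha)/(1-\alpha)$, and that the worst case of each procedure attains this bound asymptotically, including the constant. In a fixed network with any nonarithmetic observation model, dependence can multiply the FDR of IS-MAP by an explicit factor, which is the $K$th harmonic number when one stream is sampled per slot. Finally, for rare changes we find the critical sampling proportion. Above it, the FDR of IS-MAP is $O(\alpha)$ for every dependence and every $K$. Below it, the FDR can be of order $\alpha\log(1/\alpha)$.

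## I. Introduction

A sensor network often has to report which of its data streams have changed, although its fusion center (FC) can receive only a few streams at a time. For one stream with a random change point, the classical solution declares a change when the posterior probability of a change reaches a threshold [2], [3]. Nitzan, Halme and Koivunen [1] use the same posterior probabilities to allocate communication. At each slot the FC samples the streams that are most likely to have changed, a rule that we call maximum a-posteriori (MAP) sampling. Their S-MAP and IS-MAP procedures control the false discovery rate (FDR) [4] for independent change points. Sensors in a common environment, however, are affected by common events.

In multiple testing with fixed samples, the price of dependence is known. Arbitrary dependence can inflate the FDR of the Benjamini–Hochberg procedure by at most a harmonic factor [5]. When only the null $p$-values are independent, a bound of order $\alpha\log(1/\alpha)$ holds [6]. The mechanism studied here is different. Every stream is eventually declared, so the FDR is an average of individual false alarm probabilities, and dependence is harmless if all streams are observed. Any loss of control is caused by the sampling rule.

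Several lines of work are related to this question; see [16] for a survey. Parallel change detection with FDR control was developed in [7]. In [8], [9], compound procedures were derived from a known joint model with all active streams observed, and in [10] the streams were coupled through a known graphical model. In [11], the posterior probability was used to skip observations of a single stream. In [12], a false alarm bound was proved for greedy and Thompson sampling under independent geometric priors, and dependent streams were left for future work. Guarantees that tolerate dependence are available for the average likelihood ratio statistic [13] and for Shiryaev–Roberts statistics [14], [15]. These statistics give up the contribution of the prior to the detection speed [3], [13]. To our knowledge, the FDR of posterior thresholds under MAP sampling and unknown dependence has not been studied.

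Our contributions are as follows.

1. We bound the FDR of S-MAP and IS-MAP by $\alpha\log(1/\alpha)/(1-\alpha)$ for every prior, network size and dependence. This gives a corrected threshold.
2. We show that dependence inflates the FDR of IS-MAP for all nonarithmetic observation models, including Gaussian ones, as soon as one stream is left unsampled.
3. We prove that the bound of item 1 is asymptotically sharp for both procedures. In particular, the higher thresholds of S-MAP give no first-order protection in the worst case.
4. For rare changes, we find the sampling proportion that separates bounded from unbounded inflation for IS-MAP.

Section II states the model. Sections III and IV contain the upper and lower bounds, and Section V the critical proportion. Sections VI and VII give examples and conclusions. The longer proofs are in the appendices.

## II. Bayesian problem formulation under dependence

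There are $K$ data streams $\{X_n^{(k)}\}_{n\ge1}$ with change points $t^{(k)}\in\{1,2,\dots\}$. Each change point has the known prior $p_m=P(t^{(k)}=m)$, and $S_n\triangleq\sum_{m>n}p_m$ is positive for all $n$. Let $\mathcal P$ be the set of all joint laws of the change points with these marginals.

Given the change points, the observations are independent. The density of $X_n^{(k)}$ is $f_0$ for $n<t^{(k)}$ and $f_1$ otherwise. We assume that the likelihood ratio (LR) $L=f_1/f_0$ exists and that $D\triangleq D(f_1\|f_0)\in(0,\infty)$. The geometric prior has $S_n=(1-\rho)^n$. Throughout,
$$A\triangleq\log(1/\alpha),\qquad d\triangleq|\log(1-\rho)|.$$

A stream is *active* until its change is declared, at time $T^{(k)}$. Let $K_n$ be the number of active streams at the start of slot $n$, and let $q\in(0,1]$. The FC samples $\lceil qK_n\rceil$ active streams, and the others are *idle*. Put $L_n^{(k)}=L(X_n^{(k)})$ if stream $k$ is sampled and $L_n^{(k)}=1$ otherwise. Omitting the stream index, define
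$$G_n\triangleq S_n+\sum_{m=1}^n p_m\prod_{i=m}^nL_i,\qquad \pi_n\triangleq1-\frac{S_n}{G_n}.\tag{1}$$
Then $G_0=1$ and
$$G_n-S_n=L_n(G_{n-1}-S_n).\tag{2}$$
The statistic $\pi_n$ is the one computed in [1]. It is the posterior probability of $\{t\le n\}$ when the change points are independent.

Under MAP sampling, slot $n$ is given to the active streams with the largest $\pi_{n-1}$, or equivalently the largest $G_{n-1}$. Ties are not specified in [1]. We break them by a priority order drawn uniformly at the start, independently of everything else.

IS-MAP declares a stream when $1-\pi_n\le\alpha$. The step-up rule of S-MAP can be written as follows. Find the largest $r$ such that at least $r$ streams have been declared earlier or satisfy $1-\pi_n\le r\alpha/K$, and declare the active streams that satisfy this inequality. Both procedures treat equal statistics alike when declaring, and both have the following properties.

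- **(P1)** A stream is declared only if $1-\pi_n\le\alpha$.
- **(P2)** Let $\kappa\in(0,1]$. If at least $\kappa K$ streams have been declared earlier or satisfy $1-\pi_n\le\kappa\alpha$, then every active stream with $1-\pi_n\le\kappa\alpha$ is declared.

After a change, the reciprocal of the product of the LRs is a nonnegative supermartingale, so $\inf_nG_n>0$ almost surely. Since $S_n\to0$, (P2) with $\kappa=1/K$ shows that all $K$ streams are declared. Therefore
$$\mathrm{FDR}=\frac1K\sum_{k=1}^KP(T^{(k)}<t^{(k)}).\tag{3}$$
We study $\mathrm{FDR}^*\triangleq\sup_{\mathcal P}\mathrm{FDR}$. The following pathwise fact will be used repeatedly.

**Lemma 1.** *Consider either procedure and a slot $n$ with $S_n>\alpha$.*

*(i) A stream that is idle in slot $n$ has $G_n\le1$ and is not declared in that slot.*

*(ii) A stream that remains active is sampled in slot $n+1$ if $G_n>1$, or if it was sampled in slot $n$ and $G_n>G_{n-1}$.*

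*Proof.* Part (i) holds for $n=1$ by (P1). If it holds for $n$, the idle streams stay active with unchanged $G$, and a stream as in (ii) lies strictly above all of them. The number $\lfloor(1-q)K_n\rfloor$ of idle streams is nonincreasing, so (ii) follows. Part (ii) and (P1) then give (i) for $n+1$, provided $S_{n+1}>\alpha$. ∎

## III. FDR control under arbitrary dependence

While a stream is idle, its statistic $\pi_n$ rises according to the prior. This is correct if being idle carries no further information about the change point. Under MAP sampling, however, a stream may be idle because other streams have changed, and under dependence this is informative. The next theorem limits the resulting error.

**Theorem 2.** *For all priors, densities, $K$, $q$ and $\alpha\in(0,1)$, S-MAP and IS-MAP satisfy*
$$\mathrm{FDR}^*\le\frac{\alpha\log(1/\alpha)}{1-\alpha}.\tag{4}$$
*If $q=1$, then $\mathrm{FDR}^*\le\alpha$.*

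*Proof.* See Appendix A. ∎

The proof of (4) applies to any sampling rule based on past observations. Consequently, either procedure controls the FDR at level $\alpha$ under every dependence if it is run at the level $\tilde\alpha$ defined by
$$\frac{\tilde\alpha\log(1/\tilde\alpha)}{1-\tilde\alpha}=\alpha.\tag{5}$$

As $\alpha\to0$, we have $\log(1/\tilde\alpha)=A+\log A+o(1)$. The first-order delay bounds of [1, Theorem 3] for independent change points are therefore unchanged. For comparison, under a geometric prior a fully observed stream has delay asymptotic to $A/(D+d)$ with the corrected threshold, against $A/D$ with the Shiryaev–Roberts or average LR statistic [3], [13]. We show next that a correction is necessary.

## IV. FDR inflation under MAP sampling

Our lower bounds use mixtures of *scenarios*, each of which is an exchangeable law for the change points. Suppose that the weighted scenarios give each change point mass at most $p_m$ at every $m$. Assigning the missing mass at $m$ to the event that all streams change at $m$ completes them to a member of $\mathcal P$. By (3), its FDR is at least the weighted sum of the FDRs of the scenarios.

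### A. Fixed networks

We begin with the asymptotic regime of [1], in which the prior is geometric and only $\alpha$ varies. Set $M_0=0$ and
$$m_j\triangleq\lceil q(K-M_{j-1})\rceil,\qquad M_j\triangleq M_{j-1}+m_j,$$
up to the index $J$ with $M_J=K$. Define
$$H(K,q)\triangleq\sum_{j=1}^J\frac{m_j}{M_j}.\tag{6}$$

Assume that $\log L+d$ is nonarithmetic under $f_1$. By the renewal theorem [17, Ch. VIII], the overshoot of a random walk with these steps over a level tending to infinity converges in law to a continuous random variable $\chi$. Let $\zeta\triangleq\mathrm E[e^{-\chi}]$.

**Theorem 3.** *Fix $f_0,f_1,\rho,K,q$ as above and let $\alpha\to0$. For independent change points, the FDR of IS-MAP is $\zeta\alpha(1+o(1))$, whereas*
$$\mathrm{FDR}^*\ge H(K,q)\,\zeta\alpha\,(1+o(1)).\tag{7}$$

*Proof.* See Appendix B. ∎

We have $H(K,q)>1$ whenever $\lceil qK\rceil<K$. If $q\le1/K$, then $H(K,q)=1+\frac12+\dots+\frac1K$, the factor of [5]. In general, $m_j\ge m_{j+1}$ gives $m_j/M_j\ge\log(M_{j+1}/M_j)$, while $m_j/M_j\le\log(M_j/M_{j-1})$ for $j\ge2$. Hence
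$$\log\frac K{\lceil qK\rceil}\le H(K,q)\le1+\log\frac K{\lceil qK\rceil}.\tag{8}$$
For each such observation model, the inflation is thus arbitrarily large when $K$ is large and $q$ is small.

### B. Large networks

In a large network, the proportional budget allows a much larger inflation. Suppose that almost all streams change at once. They are confirmed in successive rounds, and the budget shrinks after each round. An unchanged stream that was examined early then waits until the backlog is cleared. The number of unchanged streams determines when this happens, and their change time can depend on that number.

To make this precise, take the $p$-value model
$$f_0=U(0,1),\qquad f_1=U(0,e^{-D}).\tag{9}$$
For an integer $z\ge0$, let $n_0=1+\lfloor2zA/D\rfloor$ and consider the prior
$$S_n=e^{-u(n)},\qquad u(n)\triangleq d\,(1+\max\{0,n-n_0\}),\quad n\ge1.\tag{10}$$
For $z=0$ this is the geometric prior. For $z>0$ it has a pause after the first slot.

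**Proposition 4.** *Fix $D,\Delta>0$, $b\in(0,1)$, $z\ge0$, and $q\in(0,1)$ with $|\log(1-q)|<(1-b)\Delta$. In the model (9)–(10), let $\rho$ vary with $\alpha$ so that $\rho A/D\to\Delta$. Then S-MAP and IS-MAP satisfy*
$$\liminf_{\alpha\to0}\liminf_{K\to\infty}\frac{\mathrm{FDR}^*}{\alpha\log(1/\alpha)}\ge b\left(1-(1-q)^{z+1}\right)\exp\left(-6\Delta-\frac D{1-b}\right).\tag{11}$$

*Proof.* See Appendix C. ∎

**Theorem 5.** *For each of S-MAP and IS-MAP, the supremum of $\mathrm{FDR}^*$ over priors, densities, $K$ and $q$ is*
$$\alpha\log(1/\alpha)\,(1+o(1)),\qquad\alpha\to0.$$

*Proof.* The upper bound is (4). In (11), choose $b$ close to $1$, then $\Delta$ and $D$ small, then $q$ small, and finally $z$ large. The right-hand side is then arbitrarily close to $1$. ∎

The correction (5) is therefore asymptotically the smallest one that is valid for all models. For any $\varepsilon>0$, the level $(1+\varepsilon)\tilde\alpha$ fails in some model when $\alpha$ is small.

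## V. Critical proportion analysis of the IS-MAP procedure

The construction above requires a backlog that clears more slowly than the prior tail decays. We now show that the inflation is bounded when the backlog clears faster. Let the prior be geometric, and put $B\triangleq1+(1-\alpha)/(\alpha\rho)$. For independent observations $X_1,X_2,\dots$ from $f_1$, define
$$\sigma(x)\triangleq\min\Big\{i\ge0:x\prod_{l=1}^iL(X_l)\ge B\Big\},\qquad\mu\triangleq\mathrm E\big[(1-\rho)^{-\sigma(1)}\big].\tag{12}$$

**Proposition 6.** *Let $q,\theta\in(0,1)$ satisfy*
$$(1-q)\mu\le1,\qquad \mathrm E_{f_0}[L^\theta]\le1-\frac\rho{q(1-\rho)}.\tag{13}$$
*Then, for every $K$, IS-MAP satisfies*
$$\mathrm{FDR}^*\le\frac\alpha{1-\alpha}\,B^{1-\theta}\left(1+\frac{(1-q)\mu(\mu-1)}{q^2}\right).\tag{14}$$

*Proof.* See Appendix D. ∎

**Theorem 7.** *Fix the densities and $q\in(0,1)$. Under the geometric prior, let $\rho\to0$ and $\rho A/D\to\Delta\in[0,\infty)$, and put*
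$$q_c\triangleq1-e^{-\Delta}.$$

*(i) If $q>q_c$, then for any densities IS-MAP satisfies*
$$\limsup\ \sup_K\frac{1-\alpha}\alpha\,\mathrm{FDR}^*\le e^{\Delta/q}\left(1+\frac{(1-q)e^\Delta(e^\Delta-1)}{q^2}\right).\tag{15}$$

*(ii) If $q<q_c$, then for the densities (9) both procedures satisfy*
$$\liminf\ \sup_K\frac{\mathrm{FDR}^*}{\alpha\log(1/\alpha)}>0.$$

*Proof.* For (ii), apply Proposition 4 with $z=0$ and $b$ small.

For (i), $B\le1/(\alpha\rho)$ gives $\limsup\rho\log B\le\Delta D$. Fix $D'\in(0,D)$, and choose $M>1$ such that $\bar L=\min\{L,M\}$ has $\mathrm E_{f_1}[\log\bar L]>D'$. With $\eta=\rho/D'$, we have $\mathrm E_{f_1}[\bar L^{-\eta}]\le1-\rho$ for small $\rho$. Hence $(1-\rho)^{-i}\prod_{l\le i}\bar L(X_l)^{-\eta}$ is a supermartingale.

Stop it when $\prod_{l\le i}\bar L(X_l)$ first reaches $B$. This happens no earlier than $\sigma(1)$, and the product is then at most $BM$. Thus $\mu\le(BM)^\eta$, and letting $D'\uparrow D$ gives $\limsup\mu\le e^\Delta<1/(1-q)$.

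Next, $\mathrm E_{f_0}[L^\theta]=1-(1-\theta)D+o(1-\theta)$ as $\theta\uparrow1$. So $\theta=1-\rho/(qD')$ satisfies (13) for small $\rho$. Substituting in (14) and letting $D'\uparrow D$ proves (15). ∎

The proportion $q_c$ is the limiting prior probability of a change within $A/D$ slots, which is the first-order time needed to confirm a change. If $\alpha$ is fixed and $\rho\to0$, then $\Delta=0$, and (15) bounds the limiting FDR by $\alpha/(1-\alpha)$ for every dependence.

## VI. Numerical examples

The table evaluates (4) and (5), with $\tilde\alpha$ rounded down.

| $\alpha$ | Bound (4) | Corrected level $\tilde\alpha$ |
|---|---|---|
| 0.10 | 0.256 | 0.0269 |
| 0.05 | 0.158 | 0.0109 |
| 0.01 | 0.047 | 0.00154 |

The Gaussian example of [1] has $f_0=\mathcal N(0,1)$, $f_1=\mathcal N(1,1)$, $\rho=0.01$ and $K=1000$, so that $\zeta\approx0.56$. The proportion $q=0.3$, found there to balance delay and communication, gives $H(K,q)\approx2.04$. The lower bound (7) is then about $1.14\alpha$, so the nominal level can be exceeded for small $\alpha$. For $q=0.05$, (8) gives $H(K,q)\ge\log20\approx3$.

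## VII. Conclusion

MAP sampling makes the FDR of posterior-threshold procedures sensitive to dependence among the change points. The worst-case inflation is asymptotically $\log(1/\alpha)$ for both S-MAP and IS-MAP, and a second-order change of the log-threshold removes it. For rare changes, the inflation of IS-MAP stays bounded when the sampling proportion exceeds $q_c$.

Some questions remain open. The constant in Theorem 5 is attained with the paused prior (10); for the geometric prior we proved only the order. We have no matching upper bound for (7), and we have not treated $q=q_c$. We also do not know which densities other than (9) show the logarithmic inflation below $q_c$.

## Appendix A: Proof of Theorem 2

We use the martingale property of the average LR, as in [13]. Condition on all change points, with $t^{(k)}=m$. Sampling decisions depend only on the past. By (1)–(2), the process $G_n^{(k)}-S_{m-1}$, $0\le n\le m-1$, is therefore a nonnegative martingale starting at $1-S_{m-1}$.

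By (P1), a false declaration requires $G_n^{(k)}\ge S_n/\alpha\ge S_{m-1}/\alpha$ for some $n\le m-1$. The maximal inequality bounds its probability by $g(S_{m-1})$, where
$$g(s)=\min\left\{1,\frac{\alpha(1-s)}{(1-\alpha)s}\right\}.$$
Since $g$ is nonincreasing and $p_m=S_{m-1}-S_m$,
$$P(T^{(k)}<t^{(k)})\le\sum_mp_m\,g(S_{m-1})\le\int_0^1g(s)\,ds=\frac{\alpha\log(1/\alpha)}{1-\alpha}.$$
Together with (3), this proves (4).

If $q=1$, then $\pi_n^{(k)}$ is the true posterior probability given the data of stream $k$ alone. The first time it reaches $1-\alpha$ precedes $t^{(k)}$ with probability at most $\alpha$. By (P1), $T^{(k)}$ is no earlier than this time. ∎

## Appendix B: Proof of Theorem 3

Fix $j\le J$. Under an auxiliary law $P_j$, let $M_j$ *early* streams have independent geometric change points, and let the other, *late*, streams never change. Give each stream one i.i.d. sequence from $f_0$ and one from $f_1$. When sampled, it reports the next unused entry of the appropriate sequence. This defines the procedure for all $\alpha$ on one probability space. A stream is declared when $\log G_n+dn\ge A$.

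**Step 1: Bounds on the statistics.** For an early stream, let $\Sigma_i$ be the sum of the first $i$ log-LRs of its $f_1$ sequence. If it has used $i$ of these entries, then (1) gives
$$p_t\,e^{\Sigma_i}\le G_n\le C\,e^{\Sigma_i-\min_{l\ge0}\Sigma_l}.\tag{16}$$
Here $C$ is the product of $\max\{1,L\}$ over the first $t-1$ entries of its $f_0$ sequence. Almost surely $\Sigma_i/i\to D$. In particular, all early statistics stay above a random $g_0>0$ that does not depend on $\alpha$.

For a late stream, let $\xi_1,\xi_2,\dots$ be the LRs of its successive samples. The change times preceded by exactly $l$ samples have prior mass at most $(1-\rho)^l$. After $i$ samples, therefore,
$$G_n\le Y_i\triangleq\sum_{l=0}^i(1-\rho)^l\,\xi_{l+1}\cdots\xi_i.$$
Since $\mathrm E_{f_0}[\sqrt L]<1$, the series $\sum_i\mathrm E[\sqrt{Y_i}]$ converges, and $Y_i\to0$ almost surely. A related bound on the sampling of unchanged streams appears in [12].

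There is thus a finite random $N_0$, not depending on $\alpha$, with the following property. After $N_0$ or more samples, an early stream has $G_n>1$ and a late stream has $G_n<g_0$.

**Step 2: Rounds.** Define $\tau_0=0$ and $\tau_i=(1+D\tau_{i-1})/(D+d)$. This sequence increases strictly to $1/d$. Fix $a\in(\tau_J,1/d)$, and consider slots $n\le aA$ for large $A$.

Call an active early stream *running* once it has had $N_0$ samples. Only running streams can be declared, because the other statistics are bounded. By Lemma 1, a running stream is sampled in every slot. By (16), if it starts running at time $\tau_{i-1}A+o(A)$, it is declared at time $\tau_iA+o(A)$.

Call a slot *exceptional* if the running streams do not fill the budget and some active early stream is not running. In such a slot, the highest-ranked stream that is not running is sampled. Its statistic is at least $g_0$, so it has had fewer than $N_0$ samples. Hence there are at most $KN_0$ exceptional slots.

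We claim that, for each $i\le j$, exactly $m_i$ streams start running at time $\tau_{i-1}A+o(A)$ and are declared at time $\tau_iA+o(A)$. Suppose that the first $i-1$ rounds have ended in this way, and that no other stream started running before $\tau_{i-1}A-o(A)$. There is then no further declaration before $\tau_iA-o(A)$, so the budget stays at $m_i$. Within $KN_0+1$ slots it is filled by running streams. No other stream is sampled until one of them is declared. This proves the claim by induction.

By symmetry, a given early stream belongs to round $i$ with probability $m_i/M_j+o(1)$.

**Step 3: Overshoot.** Let $\nu$ be the slot of the $\lceil\sqrt A\rceil$th sample of this stream. With probability tending to one, the stream has changed and is running by then, and $\nu/A$ identifies its round. Moreover, $G_\nu\to\infty$ and $A-d\nu-\log G_\nu\to\infty$.

For $\Lambda_n=\prod_{\nu<l\le n}L_l$, (1) gives
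$$G_\nu-1\le G_n/\Lambda_n\le G_\nu+\sup_{l\ge\nu}\Lambda_l^{-1}.$$
The supremum is bounded in probability. Hence $\log G_n=\log G_\nu+\log\Lambda_n+o_P(1)$, uniformly in $n\ge\nu$.

Apply the renewal theorem to the unused $f_1$ entries, conditionally on the change points and the past at $\nu$. Since $\chi$ is continuous, the $o_P(1)$ perturbation does not affect the limit. The overshoot $\log G_T+dT-A$ therefore converges in law to $\chi$, independently of the round. As $1-\pi_T=\alpha e^{-(\log G_T+dT-A)}$, for small $\delta>0$ we obtain
$$\mathrm E_j\big[(1-\pi_T)\mathbf 1\{|T/A-\tau_j|<\delta\}\big]=\frac{m_j}{M_j}\,\zeta\alpha\,(1+o(1)).\tag{17}$$
The law $P_J$ is the independent model. Summing over its rounds gives $\mathrm{FDR}=\mathrm E_J[1-\pi_T]=\zeta\alpha(1+o(1))$.

**Step 4: The joint law.** Choose $0<a_0<\tau_1<a_1<\dots<\tau_J<a_J$, and let $I_j$ be the set of integers in $(a_{j-1}A,a_jA]$. For $m\in I_j$, define scenario $(j,m)$ as follows. A uniformly chosen set of $M_j-1$ streams has independent geometric change points, and all other streams change at $m$. Give this scenario the weight
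$$(1-\varepsilon)\,p_m\,\frac K{K-M_j+1}.$$
The total weight is at most $KS_{\lfloor a_0A\rfloor}\le\varepsilon$ for large $A$. Each stream thus receives mass at most $(1-\varepsilon)p_m+\varepsilon p_m$ at $m$, and the scenarios can be completed as in Section IV.

Take a stream that is assigned the change time $m$ in scenario $(j,m)$. Before slot $m$, all such streams behave as if they never change. Giving this one an independent geometric change point multiplies the likelihood of the history up to slot $n<m$ by its statistic $G_n$, and yields the law $P_j$. Its false alarm probability is therefore $\mathrm E_j[G_T^{-1}\mathbf 1\{T<m\}]$. By (3),
$$\mathrm{FDR}^*\ge(1-\varepsilon)\sum_{j=1}^J\mathrm E_j\Big[G_T^{-1}\sum_{m\in I_j,\ m>T}p_m\Big].$$
On the event in (17), the inner sum is $S_T(1-o(1))$, and $S_T/G_T=1-\pi_T$. Applying (17) and letting $\varepsilon\to0$ proves (7). ∎

## Appendix C: Proof of Proposition 4

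In model (9), $L=e^D$ always under $f_1$. Under $f_0$, $L=e^D$ with probability $e^{-D}$, and $L=0$ otherwise.

We first let $K\to\infty$ with $\alpha$ fixed. Estimates containing $o(K)$ concern finitely many slots and hold with probability tending to one in this limit. All other asymptotic notation refers to the subsequent limit $\alpha\to0$ and is uniform in the index $j$ below.

**Step 1: Two deterministic time grids.** Put $\ell_0=r_0=1$, $\kappa_i=1-(1-q/2)^{i+1}$, and $e_i=-\log(\kappa_i(1-S_{r_i}))>0$. Define
$$\ell_{i+1}=\min\{n>\ell_i:D(n-\ell_i)+u(n)\ge A\},$$
$$r_{i+1}=\min\{n>r_i:D(n-r_i)+u(n-1)\ge A+e_i\}.$$
Fix an integer $j\ge\sqrt A$ with $u(\ell_j)\le bA$. For $i<j$ we have $(1-b)A/D\le\ell_{i+1}-\ell_i\le A/D+1$. Since $dA/D\to\Delta$,
$$u(\ell_i)\ge i(1-b)\Delta(1+o(1))-O(1)\ \ (i\le j),\qquad dj\le\frac{bD}{1-b}+o(1).\tag{18}$$

Induction gives $r_i\ge\ell_i$. Trying $n=\ell_{i+1}+r_i-\ell_i+\lceil e_i/D\rceil$ in the definition of $r_{i+1}$ gives
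$$r_{i+1}-\ell_{i+1}\le r_i-\ell_i+1+e_i/D.$$
By (18) and $1-S_{r_i}\ge\rho$, we have $\sum_{i\le j+2}e_i=O(\log A)$. Thus $r_i-\ell_i\le i+O(\log A)$ for $i\le j$, and for large $A$,
$$r_z\le n_0,\qquad r_{\lfloor j/2\rfloor}\le\ell_j,\qquad r_{j+3}\le\ell_j+j+3A/D+O(\log A).\tag{19}$$

Set $n_j^*=\ell_j+j+\lceil5A/D\rceil$. Since $u(n_j^*)\le bA+O(1)$, Lemma 1 applies up to this slot.

**Step 2: The backlog.** Let each stream independently be *late*, meaning that it never changes, with probability $v=v_j\triangleq(1-q)^{j+2}$. Otherwise it is *early* and changes at time $1$. Note that $jv\to0$.

A stream that has never been sampled has $G=1$. Once sampled, it is sampled in every slot until it is declared or produces $L=0$. In the latter case we say that it is *reset*. By (2), a reset in slot $n$ leaves $G=S_n<1$.

Group the streams by the slot of their first sample. The type of a stream that has never been sampled is independent of the history. The number of late streams in each group is therefore $v$ times its size, up to $o(K)$. Until reset, these streams have the same statistic as the early streams of their group, and are declared together with them. Hence at most $2vK_n+o(K)$ late streams that have not yet been reset are sampled in slot $n$.

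Call a slot *blocked* if some early stream is idle in it. That stream has never been sampled. All earlier slots are then blocked too, and no stream has been sampled again after a reset.

An early stream sampled in slot $r_i$ satisfies $G_n\ge(1-S_{r_i})e^{D(n-r_i+1)}$ while it is active, by (2). If it is still active in slot $r_{i+1}-1$, it then has $1-\pi\le\kappa_i\alpha$. We deduce by induction that
$$K_{r_{i+1}}\le(1-q+2v)^{i+1}K+o(K)\quad\text{if slot }r_i\text{ is blocked}.\tag{20}$$
Indeed, at least $(q-2v)K_{r_i}-o(K)$ early streams are sampled in such a slot. Together with the streams already declared, they number at least $\kappa_iK$, because $2v<q/2$. By (P2), they are all declared before slot $r_{i+1}$.

If slot $r_i$ is not blocked and $i\le j+2$, the same argument shows that all early streams are declared before slot $r_{i+1}$, because $1-v>\kappa_i$.

In the other direction, a stream that is idle in slot $\ell_i$ has $G_n\le e^{D(n-\ell_i)}$ for $n\ge\ell_i$. By (P1), it is still active in slot $\ell_{i+1}$. So $K_{\ell_{i+1}}\ge\lfloor(1-q)K_{\ell_i}\rfloor$, and at least $(1-q)^{j+1}K-1/q$ streams are idle in slot $\ell_j$. This exceeds the number $vK+o(K)$ of late streams. Hence slot $\ell_j$ is blocked.

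By the maximal inequality, each late stream is declared by slot $n_j^*$ with probability at most $\alpha e^{u(n_j^*)}=o(1)$. With probability $1-o(1)$, therefore,
$$K_n\ge(1-q/2)vK\quad\text{for all }n\le n_j^*.\tag{21}$$
If slot $r_{j+2}$ were blocked, (20) would give $K_{r_{j+3}}\le(1-q+o(1))vK$, contradicting (21). Thus, with probability $1-o(1)$, no early stream is active in slot $r_{j+3}$.

**Step 3: The waiting streams.** Put $n_1=n_0+\lceil\sqrt A\rceil$, so that $S_{n_1}=1-o(1)$. Call a late stream *primed* if it is reset by slot $n_1$. Its *return slot* $\nu$ is the first slot after that reset in which it is sampled. Until then it keeps a value $G\ge S_{n_1}$.

By (19)–(20), at most $((1-q)^{z+1}+o(1))K$ streams have not been sampled by slot $n_0$. A late stream is reset within $\lceil\sqrt A\rceil$ samples with probability $1-o(1)$, and so few samples cannot cause a declaration. The expected number of primed streams is therefore at least
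$$\big(1-(1-q)^{z+1}-o(1)\big)vK.\tag{22}$$

Since slot $\ell_j$ is blocked, all return slots exceed $\ell_j$. Suppose that some primed stream has not returned by slot $r_{j+3}+\lceil\sqrt A\rceil$. From slot $r_{j+3}$ until then, a stream that produces $L=0$ falls below $S_{n_1}$ and is not sampled again. On the events of Step 2, the number of samples in this period is thus at most a sum of $2vK$ geometric variables with mean $1/(1-e^{-D})$. By (21), it is also at least $q(1-q/2)vK\sqrt A$. Markov's inequality shows that this has probability $o(1)$.

Finally, (19)–(20) give $K_{\ell_j}\le(1-\kappa)K$, where $\kappa=1-(1-q/2)^{\lfloor j/2\rfloor}=1-o(1)$. Hence (22) also bounds from below the expected number of primed streams with
$$\ell_j<\nu\le r_{j+3}+\lceil\sqrt A\rceil,\qquad K_\nu\le(1-\kappa)K.\tag{23}$$

**Step 4: False declarations.** The event (23) is determined before the observations of slot $\nu$. On this event, let $i$ be the smallest positive integer with
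$$(S_{n_1}-S_\nu)\,e^{Di}\ge\frac{S_{\nu+i-1}}{\kappa\alpha}.$$
Since $S_{n_1}-S_\nu=1-o(1)$, we have $2\le i\le A/D+O(1)$. By minimality,
$$e^{-Di}\ge(1-o(1))\,e^{-D}\alpha\,e^{u(\ell_j)}.$$

With conditional probability $e^{-Di}$, the next $i$ observations of the stream all have $L=e^D$. It is then sampled throughout, by Lemma 1(ii). By (2) and (P2), it is declared no later than slot $\nu+i-1$, which is less than $n_j^*$ by (19). The expected number of late streams declared before slot $n_j^*$ is therefore at least
$$\big(1-(1-q)^{z+1}-o(1)\big)\,v_jK\,e^{-D}\alpha\,e^{u(\ell_j)}.\tag{24}$$

**Step 5: The joint law.** Fix $\varepsilon\in(0,b)$. For each integer $m$ with $\varepsilon A\le u(m)\le bA$, let $j=j(m)$ satisfy $n_j^*\le m<n_{j+1}^*$. Then $j$ is of order $A$ and meets the conditions of Step 1. By (18),
$$u(m)-u(\ell_j)\le6\Delta+\frac{bD}{1-b}+o(1).\tag{25}$$

In scenario $m$, each stream independently changes at $m$ with probability $v_j$, and at $1$ otherwise. Give this scenario the weight $p_m/v_j$. Each stream then receives mass exactly $p_m$ at $m$.

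By (18), $\log(1/v_j)\le(\lambda+o(1))u(m)$, where $\lambda=|\log(1-q)|/((1-b)\Delta)<1$. The total weight is thus exponentially small in $A$, and so is less than $p_1=\rho$. The scenarios can therefore be completed as in Section IV.

In scenario $m$, every declaration counted in (24) is false. Also $p_m\ge de^{-u(m)}$, and there are $(b-\varepsilon)A/d+O(1)$ values of $m$. Combining (3), (24) and (25),
$$\mathrm{FDR}^*\ge(b-\varepsilon)\big(1-(1-q)^{z+1}-o(1)\big)\,e^{-6\Delta-D/(1-b)}\,\alpha A.$$
Letting $\varepsilon\to0$ proves (11). ∎

## Appendix D: Proof of Proposition 6

Put $x_n=1+\pi_n/(\rho(1-\pi_n))$. Then $x_0=1$ and
$$x_n=1+\frac{L_nx_{n-1}}{1-\rho}.\tag{26}$$
IS-MAP samples the streams with the largest $x$, and declares a stream when $x\ge B$.

Let $c=(1-q)/q$ and
$$w(x)=c\big(\mathrm E[(1-\rho)^{-\sigma(x)}]-1\big).$$
This function is nonnegative and nonincreasing. By (13), $w(x)\le c(\mu-1)\le1$ for $x\ge1$. Conditioning on the first observation gives
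$$\mathrm E_{f_1}[w(xL)]=w(x)-\rho\,(w(x)+c),\qquad1\le x<B.\tag{27}$$

Relabel the streams according to the random priority order. The change points are then exchangeable, and ties are broken by index. Before slot $n$, we condition on the past observations, on the unordered list of all change points, and on the values $\min\{t^{(k)},n+1\}$.

Call an active stream *unchanged* if $t^{(k)}>n$, and *changed* otherwise. Let $N_n$ be the number of unchanged streams, and define
$$U_n=\sum_{\text{unchanged}}x_{n-1}^\theta,\qquad W_n=N_n+\sum_{\text{changed}}w(x_{n-1}),\qquad Z_n=\frac{U_nW_n}{N_n},$$
with $Z_n=0$ if $N_n=0$. Let $V_n$ be the number of false declarations in slot $n$. We prove that
$$\mathrm E[Z_{n+1}]+B^\theta\,\mathrm E[V_n]\le\mathrm E[Z_n]+\mathrm E[W_n].\tag{28}$$
The idea is that samples of unchanged streams reduce $U_n$, while samples of changed streams reduce $W_n$. We may assume $N_n>0$, and we drop the index $n$ from $N,U,W,Z$.

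**Step 1: Observations.** Suppose that $i$ unchanged and $j$ changed streams are sampled. Put $y=i/N$ and $\gamma=\rho/(q(1-\rho))$. Let $U'$ and $W'$ be the values after the update (26), before any stream is removed.

The sampled unchanged streams carry at least a fraction $y$ of $U$. By (13), (26) and $(1+s)^\theta\le1+s^\theta$, the conditional mean of $U'$ satisfies
$$\mathrm E[U']\le N+\frac{1-\gamma y}{1-\rho}\,U.\tag{29}$$

Let $\Omega$ be the sum of $w+c$ over the sampled changed streams. Idle changed streams do not increase their $w$, so (26)–(27) give $\mathrm E[W']\le W-\rho\Omega$. Since $w\le1$ and $K_n-j\le i/q+cj$, we have $W\le i/q+\Omega$. Using also $N\le W$,
$$\mathrm E[W']\le\min\{W,\ (1-\rho)(1+\gamma y)W\}.\tag{30}$$

The variables $U'$ and $W'$ depend on different streams, so they are conditionally independent. Multiplying (29) and (30) gives
$$\mathrm E[U'W'/N]\le W+(1-\gamma^2y^2)Z\le W+Z.$$

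**Step 2: Declarations.** Write $U'W'/N=U'+(U'/N)(W'-N)$. Each false declaration removes at least $B^\theta$ from $U'$. The streams removed have the largest statistics, so the average $U'/N$ does not increase. Neither does $W'-N$. The declarations therefore reduce the potential by at least $B^\theta V_n$.

**Step 3: New changes.** By exchangeability, the streams with $t^{(k)}=n+1$ form a uniform subset, of known size, of those with $t^{(k)}>n$. Given that a positive number of active streams remain unchanged, their average of $x^\theta$ is thus preserved in expectation. Each newly changed stream replaces a term $1$ in $W$ by $w\le1$. The expected potential does not increase, which proves (28).

It remains to sum (28). We have $Z_1\le K$ and $\sum_n\mathrm E[N_n]\le K(1/\rho-1)$. By (26), the expected number of samples of each stream is at most $1/\rho+\mathrm E[\sigma(1)]\le\mu/\rho$. At least $qK_n$ samples are taken in slot $n$, so $\sum_n\mathrm E[K_n]\le K\mu/(q\rho)$. Since $W_n\le N_n+c(\mu-1)K_n$,
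$$B^\theta K\cdot\mathrm{FDR}\le\frac K\rho\left(1+\frac{c\,\mu(\mu-1)}q\right).$$
The inequality $1/(\rho B)\le\alpha/(1-\alpha)$ now gives (14). ∎
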